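# Samples and Gradients: Mirror Descent Is Universal for Statistical Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner for a convex problem spends two resources, samples and gradient evaluations. One pass of mirror descent uses equally many of each. It is known to be statistically near optimal when its regularizer matches the problem and the online and statistical rates of the geometry agree. We remove both conditions. If the sample is cut into logarithmically many batches and each batch is reused, then mirror descent attains, in every geometry and up to logarithmic factors, the minimax statistical rate in the number of samples and the minimax online rate in the number of gradients. A mismatched regularizer costs gradients, but only a polylogarithmic factor in the statistical rate. In particular, the last iterate of projected stochastic gradient descent with step decay is statistically near optimal for every norm on $\mathbb R^d$. We show that the number of batches this method uses is essentially necessary. Finally, logarithmically many runs of an arbitrary optimization method give a statistically near optimal learner. Up to logarithmic factors there is therefore no tradeoff between sample complexity and oracle complexity.

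## 1 Introduction

There are two standard approaches to statistical convex learning. Stochastic approximation takes one gradient per instance and inherits its guarantee from the online game. Empirical risk minimization reuses the sample freely, but for general Lipschitz losses it can overfit until the sample size is comparable to the dimension.

Sridharan [1] set out to show that a single method, mirror descent, is near optimal in both learning rate and efficiency. For online learning he obtained this for all symmetric convex sets of hypotheses and gradients. For statistical learning he had to assume that the martingale type and Rademacher type constants are comparable. He verified this for Banach lattices of finite cotype and for spaces with a decoupling inequality, and noted that it fails in general.

When it fails,the online rate is slower than the statistical lower bound. One would like to spend extra gradients to close the gap. That requires reusing samples, which is the very thing that causes overfitting. We show that a logarithmic number of fresh batches is enough to prevent it.

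### 1.1 Main Contributions

Write $\mathcal V^{\rm iid}_n$ for the minimax excess risk with $n$ samples and $\mathcal V_T$ for the minimax average regret over $T$ rounds.

1. **Universality of mirror descent (Section 3).** With $n$ samples and $O(T)$ gradients, a staged form of mirror descent has excess risk $\mathcal V^{\rm iid}_n+\mathcal V_T$, up to factors polylogarithmic in the number of passes. The bound is dimension free. On the unit ball of a fixed uniformly convex space the minimax rate is attained up to a constant.
2. **Universality of gradient descent (Section 4).** Euclidean stochastic gradient descent is statistically near optimal in every finite dimensional geometry. On the $\ell_1$ ball its sample complexity with $r$ batches is $d^{\Theta(1/r)}$.
3. **No tradeoff (Section 5).** Optimal sample complexity and optimal oracle complexity are attained simultaneously, up to logarithmic factors.

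Section 6 gives examples, Section 7 contains the detailed proofs, and Section 8 states what remains open.

### 1.2 Bibliographic Notes

Universality of online mirror descent is due to Srebro, Sridharan and Tewari [2], building on Pisier [3], and was sharpened in [4]. Cheng, Levy and Duchi [5] show that the regret of Euclidean methods can be polynomially suboptimal on sets such as the $\ell_1$ ball. Failure of empirical risk minimization is established in [6, 7, 8], and overfitting of multi-pass stochastic gradient descent in [9].

Carmon, Livni and Yehudayoff [10] prove that, in any norm, every empirical risk minimizer succeeds with $\tilde O(d/\epsilon)$ samples more than linear losses need. To our knowledge this and the one-pass rate were the best guarantees for general geometries.

Several of our ingredients are known.

- Lemma 4 linearizes the losses at one deterministic point, as in [10]. Linearizing at the mean of a learner is a convex counterpart of an argument from robust classification [11, 12].
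- Stages with geometrically growing regularization, or shrinking steps, appear in [13, 14, 15].
- Our inner loop is regularized dual averaging [16].
- Amir, Livni and Srebro [17] compare gradient descent with its population trajectory.

What is new is that the statistical error of a stage is measured in the geometry of the problem, while its progress is measured by the regularizer. The two need not be related.

## 2 Preliminary Setup and Notations

Let $\mathcal B$ be a separable reflexive Banach space, for instance $\mathbb R^d$. The hypothesis set $\mathcal H\subset\mathcal B$ and gradient set $\mathcal X\subset\mathcal B^*$ are closed, bounded, convex and centrally symmetric. We scale them so that $\sup_{x\in\mathcal X,h\in\mathcal H}\langle x,h\rangle=1$, and put
$$\|x\|_{\mathcal H^*}=\sup_{h\in\mathcal H}\langle x,h\rangle,\qquad \|h\|_{\mathcal X^*}=\sup_{x\in\mathcal X}\langle x,h\rangle .$$

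A *problem* consists of a distribution of instances $z$ and an integrable loss $\ell(h,z)$. The loss is convex in $h$ and has a subgradient $\nabla\ell(h,z)\in\mathcal X$ at every $h\in\mathcal H$. All selections are taken to be measurable. We write $L$ for the risk, $L^*=\min_{\mathcal H}L$, and $L_S$ for the average loss on a sample $S$. The *excess risk* of an output $\hat h\in\mathcal H$ is $\mathbb EL(\hat h)-L^*$.

In the definition of $\mathcal V_n^{\rm iid}$ the learner sees the $n$ loss functions in full. The worst case Rademacher complexity of the linear class is
$$\mathcal R_n=\sup_{x_1,\dots,x_n\in\mathcal X}\mathbb E\Big\|\frac1n\sum_{i=1}^n\epsilon_ix_i\Big\|_{\mathcal H^*}.$$
If each $x_i$ may depend on the earlier signs, the same expectation is at most $\mathcal V_n$ [1, Chapter 7]. Indeed, it is the expected regret of any learner against the linear losses $\epsilon_ix_i$.

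**Proposition 1.** *For $k\le n$ we have $(2k)^{-1/2}\le\mathcal R_k\le2\sqrt{n/k}\,\mathcal R_n$. Moreover $\mathcal R_n\le8\,\mathcal V^{\rm iid}_n$.*

Let $\Psi:\mathcal H\to\mathbb R$ be convex and lower semicontinuous. For $\theta\in\mathcal B^*$, let $g(\theta)$ maximize $\langle\theta,h\rangle-\Psi(h)$ over $\mathcal H$, and let $\Psi^*(\theta)$ be the maximum. Define the divergence
$$D_\theta(h)=\Psi(h)-\langle\theta,h\rangle+\Psi^*(\theta).$$
Its minimum over $\mathcal H$ is zero and is attained at $g(\theta)$.

**Definition.** $\Psi$ is a *$(\Delta,\omega)$-regularizer* if $\sup\Psi-\inf\Psi\le\Delta$, the function $\omega$ is concave and nondecreasing, and
$$\eta\,\langle x,g(\theta)-h\rangle\le D_\theta(h)+\eta\,\omega(\eta)\qquad\text{for all }\theta,\ x\in\mathcal X,\ h\in\mathcal H,\ \eta>0. \tag{1}$$

This is the condition under which online mirror descent with step $\eta$ has average regret at most $\Delta/(\eta T)+\omega(\eta)$. As in [1], $\Psi$ is *$q$-uniformly convex*, for $q\ge2$, if for all $h,h'\in\mathcal H$ and $\alpha\in[0,1]$,
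$$\Psi(\alpha h+(1-\alpha)h')\le\alpha\Psi(h)+(1-\alpha)\Psi(h')-\tfrac{\alpha(1-\alpha)}q\|h-h'\|_{\mathcal X^*}^q.$$
Throughout, $p=q/(q-1)$.

**Lemma 2.**
*(a) A $q$-uniformly convex $\Psi$ satisfies (1) with $\omega(\eta)=\eta^{p-1}$.*
*(b) For every $(\mathcal H,\mathcal X)$ and $T$ there is a regularizer with $\Delta=T\mathcal V_T$ and $\omega(\eta)=(\eta+2)\mathcal V_T$.*

## 3 Main Result : Optimality of Staged Mirror Descent

Let $W_t=t(t+1)/2$.

> **Stage$(\theta,\lambda,k,m)$ :**
> Draw a fresh batch $S$ of $k$ instances.
> **for** $t=1$ **to** $m$
> &emsp; $h_t=g\big(\theta-\frac1{\lambda W_t}\sum_{s<t}s\,x_s\big)$
> &emsp; Pick $z_t$ uniformly from $S$ and set $x_t=\nabla\ell(h_t,z_t)$
> **end for**
> **Return** $\theta-\frac1{\lambda W_m}\sum_{t\le m}t\,x_t$

> **Staged Mirror Descent$(\eta,T,k)$ :**
> Set $r=\lceil\log_2(T/k)\rceil$, $\lambda_j=2^j/(\eta T)$ and $\theta_0=0$.
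> **for** $j=0$ **to** $r-1$
> &emsp; $\theta_{j+1}=\text{Stage}\big(\theta_j,\lambda_j,k,\lceil4T2^{-j/2}\rceil\big)$
> **end for**
> Make one pass over $k$ fresh instances $z_t$, with $h_t=g\big(\theta_r-\frac1{\lambda_rk}\sum_{s<t}\nabla\ell(h_s,z_s)\big)$.
> **Return** the average of these $k$ iterates.

**Theorem 3.** *Let $\Psi$ be any $(\Delta,\omega)$-regularizer and let $k\le T$. Staged Mirror Descent uses $n=(r+1)k$ samples and at most $16T$ gradients. Its excess risk is at most*
$$\frac{\Delta}{\eta T}+\omega(\eta)+2\sum_{j<r}\omega(2^{-j/2}\eta)+4r\,\mathcal R_k. \tag{2}$$
*In particular:*

*(a) For every $(\mathcal H,\mathcal X)$, the regularizer of Lemma 2(b) with $\eta=1$ gives excess risk at most*
$$(6r+4)\,\mathcal V_T+64\,r\sqrt{r+1}\;\mathcal V^{\rm iid}_n .$$

*(b) Every $q$-uniformly convex $\Psi$, with $\eta=(\Delta/T)^{1/p}$, gives excess risk at most*
$$8q\,(\Delta/T)^{1/q}+64\,r\sqrt{r+1}\;\mathcal V^{\rm iid}_n .$$

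For $T=k$ this is the usual one-pass guarantee. For larger $T$, the regularizer appears only in the term that additional gradients reduce. The statistical term is the minimax rate of $(\mathcal H,\mathcal X)$, whichever regularizer is used.

The iterates within a stage may overfit, and we make no claim about their risk. We control instead the envelope
$$M_\lambda(\theta)=\min_{h\in\mathcal H}\{L(h)+\lambda D_\theta(h)\},$$
which is small when some good hypothesis is close to $\theta$ in divergence. The next two lemmas show that one batch allows us to double $\lambda$ while increasing the envelope by only $O(\mathcal R_k)$.

**Lemma 4.** *Let $S$ be a sample of size $k$. Let $\hat h\in\mathcal H$ be any random hypothesis, possibly depending on $S$, and let $\bar h=\mathbb E\hat h$. Then $\mathbb EL_S(\hat h)\ge L(\bar h)-2\mathcal R_k$. Consequently, for fixed $\theta$ and $\lambda$,*
$$\mathbb E\big[L_S(\hat h)+\lambda D_\theta(\hat h)\big]\ge M_\lambda(\theta)-2\mathcal R_k. \tag{3}$$

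*Proof.* Let $\mu=\mathbb E_z\nabla\ell(\bar h,z)$ and $\xi=\frac1k\sum_{z\in S}\nabla\ell(\bar h,z)-\mu$. By convexity, $L_S(\hat h)\ge L_S(\bar h)+\langle\mu+\xi,\hat h-\bar h\rangle$. Since $\bar h$ and $\mu$ are deterministic,
$$\mathbb EL_S(\hat h)\ge L(\bar h)+\mathbb E\langle\xi,\hat h-\bar h\rangle. \tag{4}$$
The last term equals $\mathbb E\langle\xi,\hat h\rangle\ge-\mathbb E\|\xi\|_{\mathcal H^*}$, which is at least $-2\mathcal R_k$ by symmetrization. Jensen's inequality for $D_\theta$ gives (3). ∎

**Lemma 5.** *Fix $\theta$ and $\lambda$. Let $A(h)=c+\langle y,h\rangle$ be a random affine function such that $\mathbb EA\le L$ on $\mathcal H$ and*
$$\mathbb E\min_{\mathcal H}(A+\lambda D_\theta)\ge M_\lambda(\theta)-\delta.$$
*Then $\theta^+=\theta-y/\lambda$ satisfies $\mathbb EM_{2\lambda}(\theta^+)\le M_\lambda(\theta)+2\delta$.*

*Proof.* The functions $A+\lambda D_\theta$ and $\lambda D_{\theta^+}$ differ by a constant, and the second has minimum zero. Hence
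$$\lambda D_{\theta^+}=A+\lambda D_\theta-\min_{\mathcal H}(A+\lambda D_\theta).$$
Let $u$ attain $M_\lambda(\theta)$. Evaluating at $u$ and taking expectations gives $\lambda\,\mathbb ED_{\theta^+}(u)\le\delta$. Therefore $\mathbb EM_{2\lambda}(\theta^+)\le L(u)+2\delta\le M_\lambda(\theta)+2\delta$. ∎

### 3.1 Dual Learning Problem

When $\mathcal H$ and $\mathcal X$ are the unit balls of $\mathcal B$ and $\mathcal B^*$, the later batches can be made geometrically smaller. The logarithms in the sample size then disappear.

**Theorem 6.** *In the dual problem, let $\Psi$ be $q$-uniformly convex with range at most $\Delta$, where $\Delta\ge1$, and put $K=q+\log\Delta$. For every $k$, Staged Mirror Descent with suitable batch sizes has excess risk $O(K\mathcal R_k)$ using $O(Kk)$ samples and $O(\Delta\mathcal R_k^{-q})$ gradients. The implied constants are universal.*

Every uniformly convex space has such a $\Psi$ for some $q$ [3]. On each such space mirror descent therefore attains $\mathcal V_n^{\rm iid}$ up to a constant, with no assumption relating the two notions of type.

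## 4 Universality of Stochastic Gradient Descent

In the Euclidean case neither explicit regularization nor averaging is needed. Let $|\cdot|$ be any Euclidean norm on $\mathbb R^d$, with $|h|\le B$ on $\mathcal H$ and $|x|\le G$ on $\mathcal X$. Let $\Pi$ be the projection onto $\mathcal H$.

> **Gradient Descent with Step Decay :**
> Start at $h=0$.
> **for** $j=0$ **to** $r-1$
> &emsp; Draw a fresh batch $S_j$.
> &emsp; Repeat $m_j$ times: pick $z$ uniformly from $S_j$ and set $h\leftarrow\Pi(h-\eta_j\nabla\ell(h,z))$.
> **end for**
> **Return** $h$.

**Theorem 7.** *Let $\rho\ge2$ and $\rho^r\ge m$. With batches of size $k$, $m_j=m$ and $\eta_j=\rho^{-j}B/(G\sqrt m)$, the excess risk is at most*
$$(\rho+1)\frac{BG}{\sqrt m}+2\rho\,r\,\mathcal R_k .$$

Take $\rho=2$, $m=\lceil2kB^2G^2\rceil$ and $r=\lceil\log_2m\rceil$. With $n=rk$ samples the excess risk is then
$$O\big(\log^{3/2}(2nBG)\big)\cdot\mathcal V_n^{\rm iid}.$$
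The algorithm uses $\mathcal X$ only through $G$. The same algorithm is thus near minimax for all gradient sets with that Euclidean bound.

### 4.1 Lower Bound on the Number of Batches

**Theorem 8.** *There is a universal constant $C$ with the following property. Let $\mathcal H$ and $\mathcal X$ be the unit balls of $\ell_1^d$ and $\ell_\infty^d$. Fix any step sizes $\eta_j$, lengths $m_j$, and $r$ positive batch sizes with total $n$. If $d\ge(Cn)^{25r}$, then on some problem the algorithm above has excess risk at least $1/50$.*

Here $\mathcal R_k\le\sqrt{2\log(2d)/k}$. For $r\ge3$, apply Theorem 7 with $m$ a large multiple of $d^3$ and $\rho=\max(2,m^{1/r})$. It reaches excess risk below $1/50$ with $O(r^3d^{6/r}\log d)$ samples. The sample complexity is therefore $d^{\Theta(1/r)}$ for fixed $r\geq3$, and polylogarithmic sample size requires $\Omega(\log d/\log\log d)$ batches.

## 5 Learning with an Arbitrary Optimization Method

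Mirror descent is not always the best optimization method [18]. We now show that the choice of method does not matter statistically.

Let $\mathcal E(n,Q)$ be the minimax excess risk of randomized learners that use $n$ instances and make $Q$ queries. A query names an instance and a point of $\mathcal H$, and returns the loss and a subgradient there. Clearly
$$\mathcal E(n,Q)\ge\max\{\mathcal E(n,\infty),\ \mathcal E(\infty,Q)\}.$$
A *batch query* returns the value and a subgradient of $L_S$ for one batch $S$.

**Theorem 9.**
*(a) For every pair of symmetric convex bodies in $\mathbb R^d$, and $r=\lceil\log_2(2dk)\rceil$,*
$$\mathcal E(rk,rQ)\le76\,r\,\mathcal E(k,\infty)+8\,r\,\mathcal E(\infty,Q).$$

*(b) In any dimension, suppose a deterministic first order method minimizes, to accuracy $\epsilon$ and in $m$ queries, every convex function on $\mathcal H$ with subgradients in $\mathcal X$. Suppose also that $\mathcal V_T\le\epsilon$, and let $r=\lceil\log_2T\rceil$. Then $r$ batches of size $k$ and $r(m+1)$ batch queries suffice for excess risk $4(r+1)\epsilon+4r\mathcal R_k$.*

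Sridharan [1, Section 9.4] observed that a learner with a distributed oracle needs at least as many queries as offline optimization. Part (b) is a converse, at nearly optimal sample size. Having several batches is essential. A learner that sees only gradients of the full empirical risk can need $\Omega(\epsilon^{-4})$ queries in a high dimensional Euclidean ball [19], where optimization needs $O(\epsilon^{-2})$.

## 6 Examples

**Example : the $\ell_1$ ball.** Here $B=1$ and $G=\sqrt d$. The one-pass guarantee of Euclidean gradient descent is $\sqrt{d/n}$. With step decay and sample reuse, Theorem 7 gives $O\big(\log^{3/2}(dn)\sqrt{\log d/n}\big)$ for every convex loss that is Lipschitz in $\ell_1$.

**Example : bounded variation.** Let $\mathcal H=\{h\in\mathbb R^d:|h_1|+\sum_i|h_{i+1}-h_i|\le1\}$ and let $\mathcal X$ be the $\ell_1$ ball. Then $\mathcal H$ is the absolute convex hull of thresholds. So $\mathcal R_n=O(n^{-1/2})$, whereas $\mathcal V_n$ has order $\sqrt{\log d/n}$ for $n\geq\log d$. The usual $\ell_1$ regularizer on the increments has $q=2$ and $\Delta=O(\log d)$. Theorem 3(b) with $T=\lceil k\log d\rceil$ gives excess risk $O\big((\log\log d)^{3/2}/\sqrt n\big)$.

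**Example : nondual $\ell_p$ pairs.** Euclidean Lipschitz functions can be minimized over the $\ell_1$ ball in $\tilde O(1/\epsilon)$ queries [18]. By Theorem 9(b) they can be learned with $\tilde O(1/\epsilon)$ batch queries and $\tilde O(1/\epsilon^2)$ samples in total.

## 7 Detailed Proofs

**Proof of Proposition 1.** The sequence $k\mathcal R_k$ is nondecreasing because $0\in\mathcal X$. Repeat each of $k$ vectors $a$ times. A sum of $a$ random signs is symmetric and has mean absolute value at least $\sqrt{a/2}$, by Khinchine's inequality. Jensen's inequality then gives
$$\mathcal R_{ak}\ge\mathcal R_k/\sqrt{2a}.$$
The first two inequalities follow from $\mathcal R_1=1$ and from the choice $a=\lfloor n/k\rfloor$.

For the last we follow [1, Section 8.1]. Fix $x_1,\dots,x_{8n}\in\mathcal X$ and draw random signs. Let the loss be linear, with gradient $\epsilon_ix_i$ for a uniform index $i$. For a near extremal choice of vectors, $\mathbb EL^*$ is arbitrarily close to $-\mathcal R_{8n}$. The signs at unsampled indices are independent of the learner's output, and at most $n$ indices are sampled. So the learner's expected risk is at least $-\mathcal R_n/8$. Hence
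$$\mathcal V_n^{\rm iid}\ge\mathcal R_{8n}-\mathcal R_n/8\ge\mathcal R_n/8.\qquad∎$$

**Proof of Lemma 2.** (a) Uniform convexity gives $D_\theta(h)\ge\frac1q\|h-g(\theta)\|_{\mathcal X^*}^q$. Then (1) follows from Young's inequality.

(b) We use a stopped version of the martingale construction in [2, 3]. Put $v=\mathcal V_T$ and
$$F(\theta)=\sup\ \mathbb E\Big[\Big\|\theta+\sum_{t\le\tau}\epsilon_tx_t\Big\|_{\mathcal H^*}-v\tau\Big],$$
where the supremum is over predictable sequences $x_t\in\mathcal X$ and bounded stopping times $\tau\ge0$. The function $F$ is convex.

Cut the sum into blocks of length $T$. Given that a block has begun, its expected norm is at most $vT$. So the stopped sum has expected norm at most $vT\,\mathbb E\lceil\tau/T\rceil\le v\,\mathbb E\tau+vT$, and
$$\|\theta\|_{\mathcal H^*}\le F(\theta)\le\|\theta\|_{\mathcal H^*}+vT.$$
Thus the conjugate $\Psi=F^*$ has domain $\mathcal H$, takes values in $[-vT,0]$, and satisfies $\Psi^*=F$.

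Joining two strategies under a first step $x\in\mathcal X$ gives
$$F(\theta+x)+F(\theta-x)\le2F(\theta)+2v.$$
Let $\varphi(s)=F(\theta-sx)$. It is convex, has subgradient $a=-\langle x,g(\theta)\rangle$ at zero, and has unit second differences at most $2v$. Hence $\varphi(j)-\varphi(j-1)\le a+2jv$ for integers $j\ge1$. With $J=\lceil\eta\rceil$, convexity gives
$$\frac{\varphi(\eta)-\varphi(0)}\eta\le\frac{\varphi(J)-\varphi(0)}J\le a+(J+1)v\le a+(\eta+2)v .$$
Since $\varphi(\eta)\ge\langle\theta-\eta x,h\rangle-\Psi(h)$, this implies (1). ∎

**Proof of Theorem 3.** *One stage.* Condition on all earlier stages, so that $\theta$ is fixed. Define
$$A_t(h)=\ell(h_t,z_t)+\langle x_t,h-h_t\rangle,\qquad\Phi_t=\min_{\mathcal H}\Big(\sum_{s\le t}sA_s+\lambda W_tD_\theta\Big),\qquad\Phi_0=0.$$
Let $\vartheta_t$ be the argument of $g$ that defines $h_t$. The function $\sum_{s<t}sA_s+\lambda W_tD_\theta$ equals $\lambda W_tD_{\vartheta_t}$ plus a constant. That constant is its value at $h_t$, which is at least $\Phi_{t-1}+\lambda tD_\theta(h_t)$. Add $tA_t$ and apply (1) at $\vartheta_t$ with step $t/(\lambda W_t)$. This gives
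$$\Phi_t\ge\Phi_{t-1}+t\Big[\ell(h_t,z_t)+\lambda D_\theta(h_t)-\omega\Big(\frac2{\lambda(t+1)}\Big)\Big].$$

Put $A=W_m^{-1}\sum_{t\le m}tA_t$. Sum over $t$, using the concavity of $\omega$ and $W_m^{-1}\sum_t2t/(t+1)\le4/m$. We obtain
$$\min_{\mathcal H}(A+\lambda D_\theta)\ge\frac1{W_m}\sum_{t\le m}t\big[\ell(h_t,z_t)+\lambda D_\theta(h_t)\big]-\omega\Big(\frac4{\lambda m}\Big).$$
Given $S$ and $h_t$, the instance $z_t$ is uniform on $S$, so $\mathbb E\,\ell(h_t,z_t)=\mathbb EL_S(h_t)$. By (3), each bracket has expectation at least $M_\lambda(\theta)-2\mathcal R_k$. Also $A_t\le\ell(\cdot,z_t)$, so $\mathbb EA\le L$. The stage returns exactly the point $\theta^+$ of Lemma 5, and therefore
$$\mathbb EM_{2\lambda}(\theta^+)\le M_\lambda(\theta)+4\mathcal R_k+2\,\omega\Big(\frac4{\lambda m}\Big). \tag{5}$$

*The last pass.* Let $\eta'=1/(\lambda_rk)$. Taking the supremum over $h$ in (1) gives
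$$\Psi^*(\theta-\eta'x)\le\Psi^*(\theta)-\eta'\langle x,g(\theta)\rangle+\eta'\omega(\eta').$$
Telescoping along the pass shows that, for every $u\in\mathcal H$,
$$\frac1k\sum_{t\le k}\langle\nabla\ell(h_t,z_t),h_t-u\rangle\le\lambda_rD_{\theta_r}(u)+\omega(\eta').$$
These instances are fresh, so by convexity the output $\hat h$ satisfies
$$\mathbb E[L(\hat h)\mid\theta_r]\le M_{\lambda_r}(\theta_r)+\omega\big(1/(\lambda_rk)\big). \tag{6}$$

*Conclusion.* We have $M_{\lambda_0}(0)\le L^*+\Delta/(\eta T)$. In stage $j$ we have $4/(\lambda_jm)\le2^{-j/2}\eta$, and at the end $1/(\lambda_rk)\le\eta$. Chaining (5) and (6) proves (2). The number of gradients is at most $4T/(1-2^{-1/2})+r+k\le16T$.

By Proposition 1, $4r\mathcal R_k\le64r\sqrt{r+1}\,\mathcal V_n^{\rm iid}$. Part (a) follows because $\omega\le3\mathcal V_T$ on $(0,1]$. For part (b), note that $\Delta/(\eta T)=\omega(\eta)=(\Delta/T)^{1/q}$ and $\sum_{j\ge0}2^{-j(p-1)/2}\le4(q-1)$. ∎

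**Proof of Theorem 6.** We first sharpen (3). Apply uniform convexity to $\bar h+\alpha(\hat h-\bar h)$, use Jensen's inequality, and let $\alpha\to0$. This gives
$$\mathbb ED_\theta(\hat h)\ge D_\theta(\bar h)+\tfrac1q\mathbb E\|\hat h-\bar h\|^q.$$
Combine this with (4) and Young's inequality. The term $2\mathcal R_k$ in (3) can then be replaced by $\lambda^{1-p}\mathbb E\|\xi\|^p$. Symmetrization and Kahane's inequality with constant $\sqrt2$ [20] give $\mathbb E\|\xi\|^2\le8\mathcal R_k^2$. So $4\mathcal R_k$ in (5) can be replaced by $2\lambda^{1-p}(3\mathcal R_k)^p$.

Put
$$\epsilon=\mathcal R_k,\qquad T=\Delta\epsilon^{-q},\qquad\eta=\epsilon^{q-1},\qquad r=\lceil\log_2T\rceil,$$
so that $\lambda_j=2^j\epsilon/\Delta$. Let $a_j=\max(1,2^j/\Delta)$, and give stage $j$ a batch of size $k_j=\lceil ka_j^{-1/q}\rceil$. Use a last pass of length one, which outputs $g(\theta_r)$.

As in Theorem 3(b), the algorithm uses $O(T)$ gradients and the optimization terms total $O(q\epsilon)$. Each of the at most $1+\log_2\Delta$ stages with $a_j=1$ has statistical cost $4\epsilon$. In every other stage, $\lambda_j=a_j\epsilon$ and, by Proposition 1, $\mathcal R_{k_j}\le2a_j^{1/(2q)}\epsilon$. Its statistical cost is at most
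$$2(a_j\epsilon)^{1-p}\big(6a_j^{1/(2q)}\epsilon\big)^p\le72\,\epsilon\,a_j^{-(p-1)/2}.$$
These costs sum to $O(q\epsilon)$. Finally, $\sum_jk_j\le r+O(Kk)$, and $r=O(Kk)$ because $\epsilon\ge(2k)^{-1/2}$. ∎

**Proof of Theorem 7.** For $w\in\mathcal H$ the Euclidean envelope is $M_\lambda(w)=\min_{\mathcal H}\big(L+\frac\lambda2|\cdot-w|^2\big)$. Since $L$ is $G$-Lipschitz,
$$M_\lambda(0)\le L^*+\lambda B^2/2,\qquad L(w)\le M_\lambda(w)+G^2/(2\lambda). \tag{7}$$

Consider one stage with step $\eta$ and iterates $h_0,\dots,h_m$. Condition on $h_0$ and put $\tau=\eta m$. Define the deterministic proximal sequence
$$u_0=h_0,\qquad u_{t+1}=\arg\min_{\mathcal H}\Big(L+\frac1{2\eta}|\cdot-u_t|^2\Big).$$
By strong convexity, every $h\in\mathcal H$ satisfies
$$|u_{t+1}-h|^2\le|u_t-h|^2+2\eta\big(L(h)-L(u_{t+1})\big). \tag{8}$$
The values $L(u_t)$ are nonincreasing, so summing (8) gives $L(u_m)\le M_{1/\tau}(h_0)$.

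The difference $|u_{t+1}-h|^2-|u_t-h|^2$ is affine in $h$. Hence (8) at $h=\mathbb Eh_t$ yields
$$\mathbb E|u_{t+1}-h_t|^2\le\mathbb E|u_t-h_t|^2+2\eta\big(L(\mathbb Eh_t)-L(u_{t+1})\big).$$
Nonexpansiveness of $\Pi$ and convexity of the loss give
$$\mathbb E|u_{t+1}-h_{t+1}|^2\le\mathbb E|u_{t+1}-h_t|^2+2\eta\big(L(u_{t+1})-\mathbb EL_S(h_t)\big)+\eta^2G^2.$$
Add these inequalities and use $L(\mathbb Eh_t)-\mathbb EL_S(h_t)\le2\mathcal R_k$ from Lemma 4. Summing over $t$ gives $\mathbb E|u_m-h_m|^2\le\tau(4\mathcal R_k+\eta G^2)$. Therefore
$$\mathbb EM_{\rho/\tau}(h_m)\le L(u_m)+\frac\rho{2\tau}\mathbb E|u_m-h_m|^2\le M_{1/\tau}(h_0)+2\rho\mathcal R_k+\frac{\rho\eta G^2}2 .$$

The next stage has $\tau/\rho$ in place of $\tau$, so these bounds chain. We have $\sum_j\eta_j\le2\eta_0$ and $m\eta_0\rho^{-r}\le\eta_0$. By (7), the excess risk is at most
$$\frac{B^2}{2m\eta_0}+2\rho r\mathcal R_k+\Big(\rho+\frac12\Big)\eta_0G^2,$$
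which is the stated bound. ∎

**Proof of Theorem 8.** Put $M=2n$, $d_0=13M$, $\tau_j=m_j\eta_j$ and $\Lambda=(C_0n)^4$, where $C_0$ is a large universal integer.

*Choosing a scale.* Each of the $2r$ numbers $\eta_j,\tau_j$ is sent into $[1/\Lambda,\Lambda]$ by at most one of the $2r+1$ multipliers $1,\Lambda^3,\dots,\Lambda^{6r}$. Choose a multiplier $N$ that sends none of them there. The hypothesis on $d$ gives $Nd_0\le d$.

Let $P:\mathbb R^d\to\mathbb R^{d_0}$ sum the coordinates in each of $d_0$ disjoint blocks of size $N$. We use losses $\ell(h,z)=f(Ph,z)$, with $f$ convex and 1-Lipschitz in $\ell_1$. By symmetry, the iterates are constant on each block and zero elsewhere. On such vectors $P$ is an $\ell_1$ isometry and a multiple of a Euclidean isometry, and $PP^\top=NI$. So $a=Ph$ follows the same algorithm on the unit ball of $\ell_1^{d_0}$, with steps $N\eta_j$. We work with $a$ from now on.

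Call stage $j$ *idle* if $N\tau_j<1/\Lambda$. All idle stages together move $a$ by at most $rd_0/\Lambda\le1/100$ in $\ell_1$. If every stage is idle, the loss $f(a,z)=a_1$ gives excess risk at least $0.99$. Otherwise let $j$ be the last stage that is not idle, so that $N\tau_j>\Lambda$.

*Large steps.* Suppose $N\eta_j>\Lambda$. Take $f(a,z)=(|a_1|+2za_1)/3$, with $z$ a random sign. Only $a_1$ moves, and every subgradient has magnitude at least $1/3$. Stage $j$ therefore ends with $|a_1|=1$, and the excess risk is at least $1/3-1/100$.

*Small steps.* Suppose $N\eta_j<1/\Lambda$. We use a loss with a unique bad empirical minimizer, in the spirit of [7, 8]. By Hoeffding's inequality and a union bound, there are vectors $w_A\in\{\pm1\}^{12M}$, indexed by $A\subset[M]$, with $\langle w_A,w_{A'}\rangle\le6M$ whenever $A\ne A'$. Write $a=(b,c)\in\mathbb R^M\times\mathbb R^{12M}$ and define
$$v_A=\Big(\frac{\mathbf 1_A}{2M},\frac{w_A}{24M}\Big),\qquad \mathcal K=\operatorname{conv}\big(\{0\}\cup\{v_A:A\subset[M]\}\big).$$
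The set $\mathcal K$ lies in the unit ball. For $z$ uniform on $[M]$, let
$$3f(a,z)=\Big(\frac1M\sum_ib_i-b_z\Big)+\max_{A\not\ni z}\Big[\langle w_A,c\rangle-\frac14\Big]_++2\operatorname{dist}_{\ell_1}(a,\mathcal K).$$
The first two terms are jointly 1-Lipschitz, so $f$ is convex and 1-Lipschitz.

Let $A^*$ be the set of instances occurring in $S_j$, and let $v=v_{A^*}$. The first term has mean zero. At $v$, the second term equals $1/4$ for $z\notin A^*$ and vanishes for $z\in A^*$. Hence $L(v)\ge1/24$, while $L(0)=0$.

Let $\hat p_i$ be the frequency of $i$ in $S_j$, which is either zero or at least $2/M$. The empirical value of the first term at $v_A$ is $\frac1{2M}\sum_{i\in A}(1/M-\hat p_i)$. At the origin, and at every $v_A\neq v$, the first term therefore exceeds its value at $v$ by at least $1/(2M^2)$. Since $\mathcal K$ has diameter at most 2,
$$L_{S_j}(a)-L_{S_j}(v)\ge\mu\|a-v\|_1,\qquad\mu=\frac1{12M^2},$$
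for $a\in\mathcal K$. The distance penalty extends this inequality to all $a$, by comparison with a nearest point of $\mathcal K$.

On the unit ball, $\|a-v\|_1\ge|a-v|^2/2$. So during stage $j$, with $\eta=N\eta_j$,
$$\mathbb E|a_{t+1}-v|^2\le(1-\eta\mu)\,\mathbb E|a_t-v|^2+\eta^2d_0 .$$
At the end of the stage, for $C_0$ large,
$$\mathbb E\|a-v\|_1\le\sqrt{d_0\big(4e^{-\mu\Lambda}+d_0/(\mu\Lambda)\big)}\le1/100.$$
The later stages are idle, so the excess risk is at least $1/24-2/100>1/50$. ∎

**Proof of Theorem 9.** We first explain how to pass a penalty to the optimization method. For a convex lower semicontinuous $\phi:\mathcal H\to\mathbb R$, define
$$\tilde\phi(h)=\min_{h'\in\mathcal H}\{\phi(h')+\|h-h'\|_{\mathcal X^*}\},$$
and let $\pi(h)$ attain the minimum. The function $\tilde\phi$ is convex, has subgradients in $\mathcal X$, and satisfies $\tilde\phi\le\phi$ on $\mathcal H$. Since $L_S$ is 1-Lipschitz for $\|\cdot\|_{\mathcal X^*}$,
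$$(L_S+\phi)(\pi(h))\le(L_S+\tilde\phi)(h). \tag{9}$$
The losses $(\ell+\tilde\phi)/2$ belong to our class, and a query to them costs one query to $\ell$.

(a) By John's theorem there is a Euclidean norm with $B=\sqrt d$ and $G=1$. Take any learner that makes $Q$ queries, uses unlimited samples and has excess risk at most $\alpha$ on every problem.

Given $w\in\mathcal H$ and $\lambda$, draw a batch $S$ of size $k$ and put $\phi=\frac\lambda2|\cdot-w|^2$. Run the learner on $(\ell+\tilde\phi)/2$ with instances drawn uniformly from $S$. Let $w^+$ be the image of its output under $\pi$. By (9), the expected suboptimality of $w^+$ for $L_S+\phi$ is at most $2\alpha$.

Let $h_S$ minimize $L_S+\phi$, and let $u$ attain $M_\lambda(w)$. By (3), the expected suboptimality of $u$ for $L_S+\phi$ is at most $2\mathcal R_k$. Strong convexity gives
$$\lambda\,\mathbb E|w^+-h_S|^2\le4\alpha,\qquad\lambda\,\mathbb E|u-h_S|^2\le4\mathcal R_k.$$
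Hence
$$\mathbb EM_{2\lambda}(w^+)\le L(u)+\lambda\,\mathbb E|u-w^+|^2\le M_\lambda(w)+8\alpha+8\mathcal R_k .$$

Start from $w=0$ and $\lambda=1/(d\sqrt k)$, and repeat this step $r$ times, doubling $\lambda$ each time. By (7), the final excess risk is at most $k^{-1/2}+8r(\alpha+\mathcal R_k)$. Proposition 1 gives $k^{-1/2}\le\sqrt2\,\mathcal R_k$ and $\mathcal R_k\le8\,\mathcal E(k,\infty)$. Letting $\alpha$ decrease to $\mathcal E(\infty,Q)$ proves (a).

(b) Use the regularizer of Lemma 2(b). Given $\theta$ and $\lambda$, draw a batch $S$ and put $\phi=\lambda D_\theta$. Run the method on $(L_S+\tilde\phi)/2$, and make one further query at its output $h$.

Let $\underline L$ be the maximum of the $m+1$ linearizations of $L_S$ so obtained. The same answers are valid for $(\underline L+\tilde\phi)/2$. Since the method is deterministic, $h$ is also an $\epsilon$-minimizer of that function. By (9),
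$$\min_{\mathcal H}(L_S+\phi)\le(L_S+\tilde\phi)(h)=(\underline L+\tilde\phi)(h)\le\min_{\mathcal H}(\underline L+\phi)+2\epsilon .$$
By the minimax theorem, some convex combination $A$ of the linearizations satisfies $\min_{\mathcal H}(A+\phi)=\min_{\mathcal H}(\underline L+\phi)$. Finding it takes no further queries. Since $A\le L_S$, inequality (3) shows that Lemma 5 applies with $\delta=2\epsilon+2\mathcal R_k$.

Start from $\theta=0$ and $\lambda=1/T$, repeat $r$ times, and output $g(\theta_r)$. Initially $M_{1/T}(0)\le L^*+\epsilon$. At the end $\lambda\ge1$, so (6) with a pass of length one adds at most $\omega(1)\le3\epsilon$. The excess risk is at most $4\epsilon+4r(\epsilon+\mathcal R_k)$. ∎

## 8 Discussion

Up to logarithmic factors, the pair $(\mathcal H,\mathcal X)$ determines how many samples are needed, and the regularizer or optimization method determines how many gradients are needed. The structural assumptions in [1] ensure that these two numbers coincide. They are not needed for mirror descent to be statistically near optimal.

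We have not removed the logarithmic factors in general. Theorem 8 explains them only for gradient descent with one step size per batch, and is not a lower bound for all learners. Also, Theorem 3(a) counts gradients, and the regularizer it uses may be hard to compute. Theorem 7 needs only Euclidean projections.

**Question 1.** Is there a universal $C$ such that $\mathcal E(Cn,CQ)\le C\big(\mathcal E(n,\infty)+\mathcal E(\infty,Q)\big)$ in every geometry?

**Question 2.** Our algorithms store a whole batch. Can the statistical rate be approached in every geometry while storing only a bounded number of vectors?
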